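# On the Power of Probabilistic Circuits for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a probabilistic circuit of manageable size stand in for a determinantal point process (DPP)? Existing lower bounds require specially structured kernels or deterministic circuits, and they demand essentially exact representation. We prove that circuits fail on almost every projection DPP, even as rough approximations. For every $\epsilon>0$, all but an exponentially small fraction of the rank $r$ projection DPPs on $n$ items are at total variation distance at least $1-\epsilon$ from every circuit of size $e^{c\min(r,n-r)}$, where $c>0$ depends only on $\epsilon$. The circuit may have any depth and need not be deterministic or structured. When $r/n$ is bounded away from $0$ and $1$, the bound is optimal up to the constant $c$. It holds even though these DPPs are typically within $O(\log r)$ nats of the uniform distribution.

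## 1 Introduction

This paper compares two of the main families of tractable probabilistic models. The first is that of *probabilistic circuits*, also called sum-product networks [PD11]. We identify a set $S\subseteq[n]$ with its indicator vector.

**Definition 1 (Probabilistic Circuit).** A circuit is a directed acyclic graph of gates, each with a set of variables called its scope.

- A leaf computes a nonnegative function of at most one variable.
- A sum gate computes a nonnegative combination of children that all have the same scope as the gate.
- A product gate multiplies two children with disjoint scopes. Its scope is their union.

The output gate has scope $[n]$. If it computes $f\not\equiv0$, the circuit represents the distribution $q(S)\propto f(S)$. The size of the circuit is its number of gates.

This class includes mixtures of product distributions, hidden Markov models and latent tree models. The second family, *determinantal point processes*, is the standard model for diverse subsets [KT12]. Every DPP with a symmetric kernel is a mixture of DPPs of the following form.

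**Definition 2 (Projection DPP).** Let $G\in\mathbb R^{r\times n}$ have rank $r$, let $G_S$ be its columns indexed by $S$, and let $K$ be the orthogonal projection onto its row space. The DPP with kernel $K$ is the distribution on $r$-subsets of $[n]$ given by
$$p_K(S)=\det(K_{S,S})=\frac{\det(G_S)^2}{\det(GG^T)}.$$

Both families support efficient marginalization, for apparently unrelated reasons. Zhang, Holtzen and Van den Broeck [ZHV20] posed the problem of unifying them and gave barriers to exact representation. For general circuits, their barrier rests on one special DPP, the uniform spanning tree [MM14]. A learned model never needs to be exact, and a kernel built from real-valued features need have no combinatorial structure. This leaves a basic question open:

> *Can small circuits approximate a typical DPP, or is the gap between the two families present for almost every kernel?*

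### 1.1 Impossibility Results for Probabilistic Circuits

We settle this question for projection DPPs. A *uniform* rank $r$ projection is one drawn from the rotation invariant distribution. Equivalently, the entries of $G$ are independent standard Gaussians.

**Theorem 1 (Main Result: Almost All Kernels Are Hard).** For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds whenever $m=\min(r,n-r)\ge 1/c$. With probability at least $1-e^{-cn}$ over a uniform rank $r$ projection $K$, every distribution $q$ represented by a circuit of size at most $e^{cm}$ satisfies
$$d_{TV}(p_K,q)\ge 1-\epsilon.$$

The circuit may depend on $K$ in any way, so the theorem applies to every learning algorithm. For example, when $r=n/2$, even reaching distance $0.99$ takes size $2^{\Omega(n)}$. A lookup table of size $2^{O(n)}$ is exact.

### 1.2 Why Typical Kernels Are Hard

Two natural routes to a lower bound are closed. A typical $p_K$ is positive on every $r$-set, so its support has a small circuit. It is also within $O(\log r)$ nats of the uniform distribution on $r$-sets (Theorem 8). The mutual information between any set of variables and its complement is therefore only $O(\log n)$.

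We use a local test instead. Remove a constant number $k$ of items from a sample and project their feature vectors onto the space orthogonal to the remaining ones. Under the DPP, the projections span an unusually large volume.

A small circuit is a mixture of distributions with independent blocks of variables. Components that memorize a small family of sets cannot cover the DPP. In a component that does not memorize, we resample the blocks containing no tested item. This produces linearly many nearly orthogonal test spaces, and the same $k$ feature vectors cannot do well in many of them.

### 1.3 Related Work

**Lower bounds for DPPs.** Martens and Medabalimi [MM14] show that representing uniform spanning trees of the complete graph to arbitrary precision takes size $2^{\Omega(\sqrt n)}$, where $n$ counts edge variables. Exact monotone lower bounds for spanning tree polynomials go back to Jerrum and Snir [JS82], and reach $2^{\Omega(n)}$ on expanders [CDGM22]. Zhang et al. [ZHV20] also give exact lower bounds for deterministic circuits. To our knowledge, no superpolynomial bound was known for general circuits and typical kernels. On the positive side, Mészáros and Peled [MP26] couple many determinantal processes to processes with independent choices. Their error is measured in Hamming distance, which can be small while the total variation distance is near one.

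**Lower bounds for approximation.** De Colnet and Mengel [dCM20] and Leland and Choi [LC25] prove approximation lower bounds for deterministic circuits, using specially designed targets. Theorem 1 does not require determinism.

**Techniques.** Lemma 2 iterates the standard decomposition of monotone circuits into products [JS82, RY11, MM14]. Extracting nearly orthogonal vectors from one side of a large rectangle is familiar from lower bounds for gap Hamming distance [CR12, She12]. Dagan, Kur and Shamir [DKS19] study the related task of finding a null vector of a matrix split between two parties. Chanpuriya et al. [CMST21] prove that edge independent graph models must memorize in order to generate many triangles. Lemma 5 uses their step of writing the expected overlap of two independent samples as a squared Frobenius norm, which dominates the squared top eigenvalue.

## 2 Impossibility Results for Probabilistic Circuits

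Call a distribution on subsets of $[n]$ *block independent* if the intersections $S\cap B$ are independent as $B$ ranges over the blocks of some partition of $[n]$. The following lemma is the main fact we need about circuits.

**Lemma 2.** Let $2\le b\le n$. A function computed by a circuit of size $s$ is a sum of at most $s^{n/b}$ terms. Each term is a product of nonnegative functions on the blocks of a partition of $[n]$, with all block sizes in $[b,3b)$.

*Proof.* If $n<3b$, use one block. Otherwise, walk down from the output, always choosing a child of largest scope. The scope at most halves in each step, so we reach a gate $v$ whose scope has size in $[b,2b)$.

The two children of a product gate cannot both depend on $v$. Hence $f=f_v\,g+f'$, where $f_v$ is the function computed at $v$ and $f'$ is obtained by replacing $v$ with $0$. To compute $g$, replace $v$ with $1$, and at each sum gate above $v$ keep only the children that equal $v$ or lie above it. This is a circuit of size at most $s$ on the variables outside the scope of $v$, of which there are more than $b$.

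Deleting $v$ and the gates it forces to zero shows that $f'$ is zero or has a circuit with fewer gates. Repeating on $f'$ writes $f$ as a sum of at most $s$ terms of the form $f_v\,g$. Now recurse on each $g$. Every level removes at least $b$ variables. ∎

### 2.1 Gaussian Features

From now on $G$ is an $r\times n$ standard Gaussian matrix, $K$ projects onto its row space, and $p=p_K$. Almost surely every $r$ columns of $G$ are linearly independent. Let $u$ be uniform on $r$-sets, and define
$$w(G)=\frac{\det(GG^T)}{r!\binom nr},\qquad \chi(K)=\sum_{|S|=r}\frac{p(S)^2}{u(S)}.$$
By Definition 2,
$$w(G)\,p(S)=u(S)\,\det(G_S)^2/r!.\tag{1}$$
We use the classical fact that, for a standard Gaussian $a\times b$ matrix $Z$ with $a\le b$, $\det(ZZ^T)$ is distributed as a product of independent variables $\chi^2_j$, $b-a<j\le b$.

**Lemma 3.**

(a) $\mathbb E w=1$. Under the law $\mathbb P^*$ with density $w$ relative to the Gaussian law, $K$ is uniform.

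(b) If $n=2r$, then $\mathbb E w^2\le4$.

(c) $\mathbb E\chi(K)\le (r+1)(r+2)/2$.

*Proof.* The first two moments of $\chi_j^2$ are $j$ and $j(j+2)$. Thus $\mathbb Ew=1$ and
$$\mathbb Ew^2=\frac{(n+1)(n+2)}{(n-r+1)(n-r+2)},$$
which gives (b). Given $GG^T$, the law of $G$ is invariant under right multiplication by orthogonal matrices. So $K$ is uniform and independent of $w$, which gives (a). Squaring (1) and using this independence,
$$\mathbb Ew^2\cdot\mathbb E\big(p(S)/u(S)\big)^2=\prod_{j=1}^r\frac{j+2}{j}=\frac{(r+1)(r+2)}2.$$
Since $\mathbb Ew^2\ge1$, averaging over $S\sim u$ gives (c). ∎

### 2.2 A Volume Test

Our test must accept a Gaussian matrix weighted by its squared determinant, while rejecting every translate of an unweighted one.

**Lemma 4.** For every $\theta\in(0,1)$ there are an integer $k$, a number $\eta\in(0,1)$, and a set
$$\mathcal T=\{Y\in\mathbb R^{k\times k}:\ \|Y\|_F^2\le k^2+Ck,\ \ \det(Y)^2\ge\lambda\, k!\}$$
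such that a standard Gaussian $k\times k$ matrix $Z$ satisfies:

(a) $\mathbb E\big[\tfrac{\det(Z)^2}{k!}\,\mathbf 1\{Z\notin\mathcal T\}\big]\le\theta$.

(b) $\Pr[M+\Sigma^{1/2}Z\in\mathcal T]\le\theta$ for every matrix $M$ and every $(1-\eta)I\preceq\Sigma\preceq I$.

*Proof.* Choose $C>2$ with $6/(C-2)^2\le\theta/2$. Put $C'=\max(2C,48/\theta)$ and $\lambda=2\exp(eC')/\theta$. None of these depends on $k$.

(a) Let $X=\det(Z)^2/k!$. It has mean one and is homogeneous of degree $2k$ in $Z$. After weighting by $X$, the variable $\|Z\|_F^2$ therefore has law $\chi^2_{k^2+2k}$, with variance at most $6k^2$. By Chebyshev's inequality, the norm condition fails with weighted probability at most $\theta/2$. The determinant condition fails with weighted probability
$$\mathbb E[X\mathbf 1\{X<\lambda\}]\le\sqrt\lambda\;\mathbb E\sqrt X=\sqrt\lambda\prod_{j=1}^k\mathbb E\sqrt{\chi_j^2/j}.$$
The $j$th factor is $1-\frac1{4j}+O(j^{-2})$, so the product tends to zero. Fix $k$ large enough that the bound is at most $\theta/2$.

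(b) First take $\Sigma=I$, and let $y=\|M\|_F^2$. The variable $\|M+Z\|_F^2$ has mean $k^2+y$ and variance $2k^2+4y$. If $y>C'k$, the norm condition requires a deviation of at least $y/2$. This has probability at most
$$4(2k^2+4y)/y^2\le 24/C'\le\theta/2.$$

Suppose instead that $y\le C'k$. By rotation invariance we may take $M=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. Expand $\det(M+Z)$ in principal minors of $Z$. Distinct principal minors are orthogonal in $L^2$, so
$$\mathbb E\det(M+Z)^2=\sum_{J\subseteq[k]}(k-|J|)!\prod_{i\in J}\sigma_i^2\le\sum_{j=0}^k(k-j)!\,\frac{y^j}{j!}\le k!\exp(eC').$$
The last step uses $k!/(k-j)!\ge(k/e)^j$. By Markov's inequality, the determinant condition holds with probability at most $\theta/2$.

Finally, choose $\eta$ so small that the laws of $\Sigma^{1/2}Z$ and $Z$ are within $\theta/2$ in total variation for all allowed $\Sigma$. ∎

For $|R|=r-k$, let $E_R\subseteq\mathbb R^r$ be the $k$-dimensional *normal space* orthogonal to the columns of $G_R$. Write $\Pi_R$ for the projection onto $E_R$, and $\Pi_V$ for the projection onto a subspace $V$.

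Let $D$ be a $k$-subset of an $r$-set $S$, and let $U$ be an orthonormal basis of $E_{S\setminus D}$. Define
$$t(S,D)=\mathbf 1\{U^TG_D\in\mathcal T\},\qquad \tau(S)=\binom rk^{-1}\sum_{D\subseteq S,\ |D|=k}t(S,D).$$
The choice of $U$ does not matter.

The DPP passes this test. Indeed, with $R=S\setminus D$,
$$\det(G_S)^2=\det(G_R^TG_R)\,\det(U^TG_D)^2.$$
The first factor has mean $r!/k!$, and $U^TG_D$ is standard Gaussian given $G_R$. So (1) and Lemma 4(a) give
$$\mathbb E^*\,\mathbb E_{S\sim p}[1-\tau(S)]\le\theta.\tag{2}$$

### 2.3 Overlap of Normal Spaces

In this subsection and the next, $n=2r\to\infty$ with all other parameters fixed. We first show that no low-dimensional subspace is correlated with many normal spaces.

**Lemma 5.** For every $k$ and $\eta\in(0,1)$ there is $\kappa\in(0,1)$ such that the following holds with probability $1-o(1)$. For every subspace $V\subseteq\mathbb R^r$ of dimension at most $\kappa n$, at most an $e^{-\kappa n}$ fraction of the $(r-k)$-sets $R$ satisfy $\|\Pi_V\Pi_R\|_2^2>\eta$.

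*Proof.* Put $\rho=\eta^2/32$, and call $\mathrm{tr}(\Pi_R\Pi_{R'})$ the overlap of $R$ and $R'$. Fix $R,R'$ with $|R\setminus R'|=d$, and condition on $G_{R'}$. The orthogonal complement of the columns of $G_{R\cap R'}$ has dimension $d+k$ and contains $E_{R'}$. The space $E_R$ is a uniform $k$-dimensional subspace of this complement.

The overlap is thus a sum of $k^2$ squared inner products, each between a fixed unit vector and a uniform one in dimension $d+k$. The spherical cap bound gives
$$\Pr_G[\mathrm{tr}(\Pi_R\Pi_{R'})\ge\rho]\le2k^2\exp\big(-\rho d/(2k^2)\big).$$
For independent uniform $R,R'$, the variable $d$ is hypergeometric with mean $n/4-o(1)$. By Hoeffding's inequality, $d\ge n/8$ except with probability $e^{-\Omega(n)}$. Markov's inequality now gives $\kappa\in(0,1)$ such that, with probability $1-o(1)$ over $G$,
$$\Pr_{R,R'}[\mathrm{tr}(\Pi_R\Pi_{R'})\ge\rho]\le e^{-8\kappa n}.\tag{3}$$

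Fix such a $G$ and any unit vector $v$. Let $\mathcal R=\{R:v^T\Pi_Rv\ge\eta/4\}$, and suppose it contains a fraction $\phi>0$ of all $(r-k)$-sets. Let $\bar\Pi$ be the average of $\Pi_R$ over $\mathcal R$. Two independent uniform members of $\mathcal R$ have expected overlap
$$\|\bar\Pi\|_F^2\ge(v^T\bar\Pi v)^2\ge2\rho.$$
Overlaps are at most $k$, so at least a $\rho/k$ fraction of these pairs have overlap at least $\rho$. By (3), $\phi\le\sqrt{k/\rho}\,e^{-4\kappa n}$.

The unit sphere of $V$ has a $1/2$-net of size at most $5^{\kappa n}$, and $\|\Pi_V\Pi_R\|_2\le2\max_v\|\Pi_Rv\|$ over this net. The fraction in the lemma is therefore at most $5^{\kappa n}\sqrt{k/\rho}\,e^{-4\kappa n}$. For large $n$ this is below $e^{-\kappa n}$. ∎

### 2.4 Block Independent Distributions

We now show that a block independent distribution can pass the test only by giving some sets exponentially more than their uniform share of probability.

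**Theorem 6 (Independent Blocks Fail the Test).** Fix $\epsilon\in(0,1)$, and take the test of Lemma 4 with $\theta=\epsilon/4$. There are $\gamma,\delta>0$ such that the following holds with probability $1-o(1)$ over $G$. If $\mu$ is a block independent distribution on $r$-sets, with block sizes in $[\gamma n,4\gamma n]$ and $\max_S\mu(S)\le2^{-n}e^{\delta n}$, then
$$\mathbb E_{S\sim\mu}\,\tau(S)\le\epsilon.$$

*Proof.* Take $\kappa$ from Lemma 5. Set $\gamma=\kappa/(10k)$ and $\ell=\lfloor\gamma n/k\rfloor$. We choose $\delta\le\kappa/2$ at the end.

The difficulty is that $\mu$ depends on $G$. We handle this by running $\ell^2$ tests on a grid built from only $2\ell+1$ samples.

**Step 1: Fixed grids have small scores.** A *layout* is a set $A\subseteq[n]$ together with disjoint $k$-subsets $D_1,\dots,D_\ell$ of $A$. Write $F_i=D_1\cup\dots\cup D_{i-1}$. A *grid* for the layout consists of sets $X_0,\dots,X_\ell\subseteq A$ and $T_1,\dots,T_\ell\subseteq[n]\setminus A$ with
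$$X_i\cap F_i=X_0\cap F_i\qquad(1\le i\le\ell).\tag{4}$$
Its cells are the sets $S_{ij}=X_i\cup T_j$ for $1\le i,j\le\ell$.

If some cell has size other than $r$, define the score $\Psi$ of the grid to be $0$. Otherwise, call row $i$ *active* if $D_i\subseteq X_i$ and $D_i\cap X_0=\emptyset$. In an active row, let
$$R_{ij}=S_{ij}\setminus D_i,\qquad V_{ij}=\sum_{j'<j}E_{R_{ij'}}.$$
Call cell $(i,j)$ *new* if $\|\Pi_{V_{ij}}\Pi_{R_{ij}}\|_2^2\le\eta$. The score is
$$\Psi=\sum_{i\text{ active}}\ \sum_{j:\,(i,j)\text{ new}}\big(t(S_{ij},D_i)-\epsilon/2\big).$$
We claim that, for every fixed layout and grid,
$$\mathbb E_G\,e^{\Psi}\le1.\tag{5}$$

Reveal all columns of $G$ except those in the sets $D_i$ of active rows. Then process the active rows in *decreasing* order of $i$. By (4), $X_i$ avoids $D_{i'}$ for every active $i'<i$. So when we reach row $i$, all columns in all the sets $R_{ij}$ are known, while $G_{D_i}$ is still standard Gaussian. In particular, we know which cells of this row are new.

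Reveal the projections of $G_{D_i}$ onto $E_{R_{i1}},E_{R_{i2}},\dots$ in turn, and finally the rest of $G_{D_i}$. Just before cell $j$, we know exactly $\Pi_{V_{ij}}G_{D_i}$. If $U$ is an orthonormal basis of $E_{R_{ij}}$, the conditional law of $U^TG_{D_i}$ is that of $M+\Sigma^{1/2}Z$, where
$$M=U^T\Pi_{V_{ij}}G_{D_i},\qquad\Sigma=I-U^T\Pi_{V_{ij}}U.$$
For a new cell, Lemma 4(b) applies. The cell's factor in $e^\Psi$ then has conditional expectation at most $e^{-\epsilon/2}(1+(e-1)\theta)\le1$. Iterating over the cells proves (5).

For each layout, let $P_0$ be the uniform distribution on its grids. There are at most $(\ell+2)^n\le n^n$ layouts. By (5), Markov's inequality and a union bound, with probability at least $1-n^{-n}$ every layout satisfies $\mathbb E_{P_0}e^\Psi\le n^{2n}$. The Gibbs variational inequality then gives
$$\mathbb E_P\Psi\le \mathrm{KL}(P\,\|\,P_0)+2n\log n\tag{6}$$
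for every layout and every distribution $P$ on its grids.

Fix a $G$ satisfying (6) and the conclusion of Lemma 5. Suppose, for contradiction, that some $\mu$ as in the theorem has $\mathbb E_\mu\tau>\epsilon$.

**Step 2: Sampling a grid from $\mu$.** For a $k$-set $D$, let
$$h(D)=\mathbb E_{S\sim\mu}\big[\mathbf 1\{D\subseteq S\}\,(t(S,D)-\epsilon)\big].$$
Our assumption says that $\sum_Dh(D)>0$. Define the type of $D$ to be the list of its intersection sizes with the blocks. Then $h$ has positive average on some type.

Every block has at least $k\ell$ elements, so there are $\ell$ disjoint sets of this type. In a uniformly random sequence of such sets, each set is uniform on the type. We can therefore fix disjoint $D_1,\dots,D_\ell$ of this type with
$$\sum_ih(D_i)\ge0.\tag{7}$$

Let $A$ be the union of the at most $k$ blocks that these sets meet. Then $|A|\le4k\gamma n=0.4\kappa n$, and $\mu=\alpha\otimes\beta$ across $A$ and its complement. The bound on $\max\mu$ implies that $\alpha$ and $\beta$ each have KL divergence at most $\delta n$ from the uniform distribution on all subsets of their side.

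Define $P$ as follows. Draw $X_0\sim\alpha$. Given $X_0$, draw each $X_i$ independently from $\alpha$ conditioned on (4). Independently draw $T_1,\dots,T_\ell\sim\beta$. Every cell then has law $\mu$. By the chain rule, each of the $2\ell+1$ draws contributes at most $\delta n$ to the divergence from $P_0$. Thus
$$\mathrm{KL}(P\,\|\,P_0)\le(2\ell+1)\delta n.\tag{8}$$

**Step 3: This grid has a large score.** Let $\Delta_i$ be the expected total variation distance between the law of $X_0\cap D_i$ given $X_0\cap F_i$ and the uniform law on subsets of $D_i$. The chain rule and Pinsker's inequality give
$$\frac1\ell\sum_i\Delta_i\le\zeta:=\sqrt{\delta n/(2\ell)}.$$
Given $X_0\cap F_i$, the sets $X_0$ and $S_{ij}$ are independent. Replacing the conditional probability of $X_0\cap D_i=\emptyset$ by $2^{-k}$ gives
$$\begin{aligned}\mathbb E_P\big[\mathbf 1\{i\text{ active}\}\,(t(S_{ij},D_i)-\epsilon/2)\big]&\ge2^{-k}\Big(h(D_i)+\frac\epsilon2\Pr_\mu[D_i\subseteq S]\Big)-\Delta_i\\&\ge2^{-k}h(D_i)+4^{-k}\epsilon/2-2\Delta_i.\end{aligned}\tag{9}$$
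The second line uses $\Pr_\mu[D_i\subseteq S]\ge2^{-k}-\Delta_i$.

It remains to discard cells that are not new. Condition on $X_0$ and $X_i$, with row $i$ active, and on $T_1,\dots,T_{j-1}$. This fixes $V_{ij}$, whose dimension is at most $k\ell\le\kappa n$. The set $R_{ij}$ takes each value with probability at most
$$\max\beta=\frac{\max\mu}{\max\alpha}\le2^{|A|-n}e^{\delta n}.$$
By Lemma 5, the cell fails to be new with probability at most $2^{|A|}e^{(\delta-\kappa)n}=o(1)$.

Sum (9) over all cells and apply (6), (7) and (8):
$$4^{-k}\epsilon/2-2\zeta-o(1)\ \le\ \frac{\mathbb E_P\Psi}{\ell^2}\ \le\ \frac{(2\ell+1)\delta n+2n\log n}{\ell^2}.$$
As $n\to\infty$, we have $\zeta\to\sqrt{\delta k/(2\gamma)}$, and the right side tends to $2\delta k/\gamma$. For $\delta$ small enough in terms of $\epsilon,k,\gamma$, this is a contradiction for all large $n$. ∎

### 2.5 General Circuits

We can now prove the main result, which we state again.

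**Theorem 1.** For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds whenever $m=\min(r,n-r)\ge 1/c$. With probability at least $1-e^{-cn}$ over a uniform rank $r$ projection $K$, every distribution $q$ represented by a circuit of size at most $e^{cm}$ satisfies $d_{TV}(p_K,q)\ge1-\epsilon$.

*Proof.* Define the agreement of two distributions by
$$\mathrm{ag}(p,q)=\sum_S\min(p(S),q(S))=1-d_{TV}(p,q).$$
Let $\mathcal Q_s$ contain the distributions obtained from circuits of size at most $s$ by conditioning on $|S|=r$. This conditioning can only increase agreement with $p_K$. So it suffices to bound
$$a_s(K)=\sup_{q\in\mathcal Q_s}\mathrm{ag}(p_K,q),$$
where the supremum over an empty family is $0$. The complement of a sample from $p_K$ has law $p_{I-K}$, and negating variables preserves circuit size. We may thus assume $r\le n/2$. Put $\epsilon_0=(\epsilon/6)^2$.

**Step 1: The expectation when $n=2r$.** Apply Theorem 6 with $\epsilon_0$. Let $\delta'=\gamma\delta/2$, and suppose $s\le e^{\gamma\delta'n/2}$.

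Take $q\in\mathcal Q_s$ and apply Lemma 2 with $b=\lceil\gamma n\rceil$. Split each term according to the number of selected items in each block, keeping only counts that sum to $r$. This writes $q$ as a mixture of at most $(s(n+1))^{1/\gamma}$ block independent distributions on $r$-sets. For large $n$, their block sizes lie in $[\gamma n,4\gamma n]$.

Say that a component *memorizes* $S$ if, for one of its blocks $B$, it gives the pattern $S\cap B$ probability greater than $2^{-|B|}e^{\delta'n}$. A component memorizes at most $\gamma^{-1}2^ne^{-\delta'n}$ sets. Let $\mathcal H$ contain all $r$-sets memorized by some component. Since $\binom nr\ge2^n/(n+1)$,
$$u(\mathcal H)\le n^{O(1)}e^{-\delta'n/2},$$
uniformly over $q$.

Suppose $G$ satisfies the conclusion of Theorem 6, and consider a component $\mu$. If the sets it does not memorize have mass at most $\epsilon_0$, then $\mathbb E_\mu[\tau\mathbf 1_{\mathcal H^c}]\le\epsilon_0$. Otherwise, condition on these sets. This preserves block independence, and all point masses are then at most
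$$2^{-n}e^{\delta n/2}/\epsilon_0\le2^{-n}e^{\delta n}.$$
Theorem 6 again gives $\mathbb E_\mu[\tau\mathbf 1_{\mathcal H^c}]\le\epsilon_0$. Therefore
$$\begin{aligned}\mathrm{ag}(p,q)&\le\mathbb E_q[\tau\mathbf 1_{\mathcal H^c}]+\mathbb E_p[1-\tau\mathbf 1_{\mathcal H^c}]\\&\le\epsilon_0+\mathbb E_p[1-\tau]+\sqrt{\chi(K)\,u(\mathcal H)},\end{aligned}$$
where the last term bounds $p(\mathcal H)$ by Cauchy–Schwarz.

Take the supremum over $q$, and then the expectation under $\mathbb P^*$, for which $K$ is uniform. By Lemma 3(b) and Cauchy–Schwarz, the exceptional event of Theorem 6 has $\mathbb P^*$-probability $o(1)$. Using (2) and Lemma 3(c), for large $r$ we obtain
$$\mathbb E\,a_s(K)\le\epsilon_0+\epsilon_0/4+o(1)\le2\epsilon_0\qquad\text{whenever }s\le e^{\gamma\delta'r}.\tag{10}$$

**Step 2: The expectation when $n\ge2r$.** For a set $W$ of size $2r$, let $p_W$ be $p$ conditioned on $S\subseteq W$, and let
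$$\pi_p(W)=\Pr_p[S\subseteq W]\Big/\binom{n-r}{r}.$$
These weights sum to one. Define $q_W$ and $\pi_q$ in the same way. Then
$$\mathrm{ag}(p,q)=\sum_W\sum_{S\subseteq W}\min\big(\pi_p(W)p_W(S),\ \pi_q(W)q_W(S)\big).$$
Sets with $\pi_q(W)=0$ contribute nothing. Sets with $\pi_p(W)<\sqrt{\epsilon_0}\,\pi_q(W)$ contribute at most $\sqrt{\epsilon_0}$ in total.

For the remaining sets, $p_W$ is the projection DPP of $G_W$, whose kernel we call $K^W$. Also, $q_W$ belongs to $\mathcal Q_s$ on the ground set $W$, since fixing variables to zero does not increase circuit size. Hence
$$a_s(K)\le\sqrt{\epsilon_0}+\frac1{\sqrt{\epsilon_0}}\sum_W\pi_p(W)\,a_s(K^W).$$

By (1) and Cauchy–Binet,
$$w(G)\,\pi_p(W)=\binom n{2r}^{-1}\frac{\det(G_WG_W^T)}{r!\binom{2r}r}.$$
The last fraction is the density of Lemma 3(a) for an $r\times2r$ matrix. The $\mathbb P^*$-expectation of the sum over $W$ is therefore exactly the expectation in (10). For large $r$ and $s\le e^{\gamma\delta'r}$, we conclude that
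$$\mathbb E\,a_s(K)\le3\sqrt{\epsilon_0}=\epsilon/2.$$

**Step 3: Concentration.** Let $U,U'$ be $r\times n$ matrices with orthonormal rows, and let $p,p'$ be their DPPs. The vectors $\psi=(\det U_S)_S$ and $\psi'=(\det U'_S)_S$ have unit norm and inner product $\det(U'U^T)$. Let $\sigma_i\le1$ be the singular values of $U'U^T$. Then
$$\begin{aligned}d_{TV}(p,p')^2&\le\tfrac14\|\psi-\psi'\|^2\|\psi+\psi'\|^2=1-\prod_i\sigma_i^2\\&\le\sum_i(1-\sigma_i^2)=\|U'(I-U^TU)\|_F^2\le\|U'-U\|_F^2.\end{aligned}$$
Take $U$ to be the first $r$ rows of a Haar matrix in $SO(n)$. We have shown that $a_s$ is a $1$-Lipschitz function of this matrix in the Frobenius norm. Any such function exceeds its mean by $x>0$ with probability at most $e^{-(n-2)x^2/24}$ [Mec19, Theorem 5.17]. Taking $x=\epsilon/2$, and then $c$ small enough, completes the proof. ∎

The theorem also gives hard DPPs in the likelihood parameterization $p(S)\propto\det(L_{S,S})$. With $L=(r/\epsilon)K$, a sample has size $r$ with probability $(1+\epsilon/r)^{-r}\ge1-\epsilon$, and conditionally on this it has law $p_K$. Thus the same size bound holds at distance $1-2\epsilon$.

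## 3 Baseline Circuits

Two elementary circuits show how far Theorem 1 could be improved. The first memorizes the whole distribution.

**Theorem 7 (Tightness of the Size Bound).** Every rank $r$ projection DPP has an exact circuit of size $O\big(n\binom nr\big)$. Hence, for fixed $\epsilon$ and $r/n$ bounded away from $0$ and $1$, the smallest circuit within distance $1-\epsilon$ of $p_K$ has size $2^{\Theta(n)}$ with probability $1-e^{-\Omega(n)}$.

*Proof.* For each $r$-set, multiply $n$ leaves to form its indicator. Sum these indicators with weights $p_K(S)$. The lower bound is Theorem 1 applied with $\epsilon/2$. ∎

The second ignores the kernel. It shows that the constant $\epsilon$ in Theorem 1 cannot be replaced by an exponentially small quantity.

**Theorem 8 (The Uniform Baseline).** The uniform distribution $u$ on $r$-sets has a circuit of size $O(nr)$, and
$$\mathbb E\,\mathrm{KL}(p_K\,\|\,u)\le2\log(r+2),\qquad\mathbb E\,d_{TV}(p_K,u)\le1-\frac1{(r+2)^2}.$$

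*Proof.* The circuit scans the variables and counts the selected items. Jensen's inequality gives $\mathrm{KL}(p_K\|u)\le\log\chi(K)$. Also,
$$\mathrm{ag}(p_K,u)\ge\mathbb E_{S\sim p_K}\frac1{1+p_K(S)/u(S)}\ge\frac1{1+\chi(K)}.$$
Apply Jensen's inequality once more and use Lemma 3(c). ∎

## 4 Conclusion

Almost every projection DPP is nearly singular to every probabilistic circuit of size subexponential in $\min(r,n-r)$. The gap between the two families therefore persists under approximation and for typical kernels.

Three questions remain. When $r\ll n$, our lower bound and the lookup table differ by a factor of order $\log(n/r)$ in the exponent. Our proof does not cover random kernels whose spectra are far from $\{0,1\}$. It also relies on nonnegative weights, so it does not apply to circuits that use subtraction, such as probabilistic generating circuits, which represent DPPs efficiently [ZJV21].
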